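# Solving $P_*(\kappa)$-Linear Complementarity Problems of Low Rank with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theorem of Grötschel, Lovász and Schrijver that separation implies optimization is extended to the $P_*(\kappa)$-linear complementarity problem. Let the matrix be $M=AU^T$, where $A$ and $U$ have $d$ columns and possibly exponentially many rows. Let $A$, $U$ and the vector $q$ have $L$-bit integer entries that are revealed only by an oracle returning a violated row. Assume that $Ay+q>0$ for some $y$, which is weaker than the interior-point condition. We give a deterministic algorithm that finds an exact solution, or reports that none exists, in time polynomial in $d$, $L$ and $\kappa$. We also prove that if a sufficient $n\times n$ matrix $M$ of rank $d$ is known and the entries of $q$ lie in a known finite set $\Sigma$, then $O(d^3\log(2n|\Sigma|))$ oracle calls suffice, whatever the value of $\kappa$. This second result does not bound the computation between calls.

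**Key words:** $P_*(\kappa)$-linear complementarity problem; separation oracle; ellipsoid method; potential reduction; polynomial complexity

## 0 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for vectors with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{P}$$

where $xs$ is the componentwise product. For $\kappa\ge0$ put $\chi(t)=\max\{(1+4\kappa)t,\,t\}$. The matrix $M$ is a $P_*(\kappa)$ matrix if

$$\sum_{i=1}^n\chi\big(x_i(Mx)_i\big)\ge0\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

The least such $\kappa$ is the handicap of $M$. The case $\kappa=0$ is the monotone LCP, which contains linear and convex quadratic programming. The matrices of finite handicap are exactly the sufficient matrices [1, 2].

Kojima et al. [3] solved $P_*(\kappa)$-LCP by an interior-point method (IPM) that halves the gap in $O((1+\kappa)\sqrt n)$ iterations. Many IPMs have since been carried over from the monotone case. In particular, Wang and Zhang [4] extended the full-Newton step method of Grimes and Achache [5], which rests on Darvay's transformation technique [6]. Recently, Ma, Végh and Vladu [7] improved the bound to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [8] replaced $\kappa$ by its best value under row scaling. All these methods read the whole problem. The sampling methods for problems of small dimension [9, 10] also inspect every constraint.

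Wang and Zhang recall the view that an IPM should be judged by whether it extends to $P_*(\kappa)$-LCP, and they point to large problems and infeasible starts. We apply the same test to the basic theorem on very large linear programs: exponentially many constraints can be handled in polynomial time whenever a violated one can be found [11]. The ellipsoid method behind this theorem extends to monotone variational inequalities [12], because monotonicity confines the solutions to a half-space through each feasible trial point. For $\kappa>0$, inequality (1) gives no such half-space. To our knowledge, no analogue of the theorem was known for any $\kappa>0$.

We prove two.

1. Let $M=AU^T$ have $L$-bit integer factors with $d$ columns, let $q$ have $L$-bit integer entries, and let $Ay+q>0$ for some $y$. Then (P) is solvable exactly from a separation oracle in time polynomial in $d$, $L$ and $\kappa$ (Theorem 1). The bound does not involve $n$, and no starting point is required.
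2. If $M$ is known, the entries of $q$ lie in a known finite set, and only oracle calls are counted, then the dependence on $\kappa$ disappears (Theorem 2).

The first algorithm is a potential reduction method in the tradition of [13]. Its barrier is the volume of a zonotope in dimension $d+1$. The use of a volume to remove the dependence on the number of constraints goes back to Vaidya [14]. A new difficulty is that the oracle finds violated rows but cannot search for useful columns. We overcome it with a quantitative form of the argument of Cottle, Pang and Venkateswaran [1] on stationary points of the gap, combined with the "ellipsoid against hope" technique [15, 16]. The second result rests on a centerpoint lemma for LCP. Nonconvex halving arguments of this kind were used for contraction maps in [17, 18].

Section 1 describes the model. Section 2 defines the search directions and the algorithm, which Section 3 analyses. Section 4 proves the bound that is free of $\kappa$. Section 5 gives an application and examples, and Section 6 concludes.

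**Notations:** Products, squares, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $e_i$ for a unit vector, $\mathrm{Id}$ for the identity matrix and $\operatorname{supp}x$ for the support of $x$. The 1-norm, 2-norm and infinity norm are $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$.

## 1 Preliminaries and Problem Statement

Let $M=AU^T$ be a $P_*(\kappa)$ matrix, where $A,U\in\mathbb Z^{n\times d}$ have rows $a_i^T,u_i^T$, and let $q\in\mathbb Z^n$. All entries of $A$, $U$ and $q$ have absolute value at most $2^L$. The slack $s=Ay+q$ depends on $x$ only through $y=U^Tx\in\mathbb R^d$.

The algorithm receives $d$, $L$, the integer $k=\lceil1+4\kappa\rceil$ and a **separation oracle**. Given $y\in\mathbb Q^d$, the oracle either confirms $Ay+q\ge0$ or returns some triple $(a_i,u_i,q_i)$ with $a_i^Ty+q_i<0$. Repeated triples can be deleted, so a triple serves as the name of its index. Vectors in $\mathbb R^n$ are stored by their nonzero entries.

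In Sections 2 and 3 we assume

$$Ay+q>0\quad\text{for some }y\in\mathbb R^d. \tag{S}$$

The interior-point condition demands in addition that $y=U^Tx$ with $x>0$. Condition (S) does not even imply that (P) is feasible.

The matrix $M^T$ is also a $P_*(\kappa)$ matrix [19] (see also [7, Theorem 2.6]). We use (1) in the following form.

**Lemma 1** Let $M'$ be $M$ or $M^T$. If $\xi(M'\xi)\le f-g$ for vectors $f,g\ge0$, then $e^Tg\le k\,e^Tf$.

**Proof** The function $\chi$ is increasing, and $\chi(f_i-g_i)\le kf_i-g_i$. Sum over $i$ and use (1). ∎

We also need the following results of [11, Theorem 6.4.9 and Section 6.5].

**Lemma 2** Let a polyhedron be defined by a finite system of rational inequalities, each of encoding length at most $\varphi$. Suppose that an oracle confirms membership of a rational point or returns a violated inequality of the system. The following tasks take oracle-polynomial time in the dimension, $\varphi$ and the encoding length of the objective.

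(i) Find a relative interior point or, if the polyhedron is empty, an infeasible subsystem of returned inequalities.

(ii) If the polyhedron is nonempty and bounded, find a vertex minimizing a given linear function, together with an optimal dual solution supported on returned inequalities.

For an index set $I$, define

$$P_I=\{x\ge0:\ \operatorname{supp}x\subseteq I,\ Mx+q\ge0,\ (Mx+q)_I=0\}.$$

Every point of $P_I$ solves (P). Put

$$m=d+1,\qquad\Lambda=d\,4^L,\qquad\Theta=(m\Lambda)^m.$$

Then $\Lambda$ bounds the entries of $M$ and $q$, and $\Theta$ bounds every determinant of order at most $m$ with entries in $[-\Lambda,\Lambda]$.

If (P) is solvable, Carathéodory's theorem applied to $y=\sum x_iu_i$ shows that $P_I\ne\emptyset$ for some $I$ with $|I|\le d$. By Cramer's rule, a vertex of $P_I$ is a solution $x^*$ with

$$\|x^*\|_1\le d\,\Theta. \tag{2}$$

## 2 New Search Directions for $P_*(\kappa)$-LCP

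Let $B=(A\ \ q)$, with rows $b_i^T$, $b_i\in\mathbb Z^m$. Lemma 2(i) and (S) give a point $y^0$ of polynomial encoding length with $Ay^0+q>0$. Let $z^0\in\mathbb Z^m$ be a positive multiple of $(y^0,1)$, and put $p=Bz^0$. Then $1\le p_i\le2^L\|z^0\|_1$. We fix the parameters

$$R=d\,\Theta\,2^L\|z^0\|_1,\qquad c=4m,\qquad C=5k^3c^2,\qquad\Gamma=8k^2cR,$$

$$\theta=\frac1{84C},\qquad\varepsilon=\Gamma^{-5},\qquad\delta=\Gamma^{-7},\qquad\eta=\Gamma^{-20}.$$

The number $\ln\Gamma$ is bounded by a polynomial in $d$, $L$ and $\ln k$. By (2), $p^Tx^*\le R$.

We relax the constraints in the direction $p$. For $x\in\mathbb R^n$ and $\rho\in\mathbb R$, put

$$z(x,\rho)=(U^Tx,1)+\rho z^0,\qquad s=Bz(x,\rho)=Mx+q+\rho p.$$

The pair $(x,\rho)$ is **admissible** if $x\ge0$, $\rho\ge\varepsilon$ and $s\ge0$. Its penalized gap and its barrier parameter are

$$G=x^Ts+\Gamma\rho,\qquad\mu=G/C.$$

Every admissible pair has $G\ge\Gamma^{-4}$.

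Most entries of $x$ will be zero, so the logarithmic barrier cannot be used. Instead we consider the zonotope

$$Z(x)=\delta[-1,1]^m+\sum_ix_i[-b_i,b_i]$$

and the potential function

$$\Phi(x,\rho)=C\ln G-\ln\operatorname{vol}Z(x).$$

The volume appears only in the analysis. The algorithm uses the numbers

$$\beta_i=\min\{t\ge0:\ b_i\in tZ(x)\}>0.$$

Once $b_i$ is known, $\beta_i$ is the value of an explicit linear program.

At an admissible pair $(x,\rho)$ we define **elementary moves** $\pi$. Each has a target $(\bar x,\bar\rho)$ and a reward $r^\pi$.

| Move | Target $(\bar x,\bar\rho)$ | Reward $r^\pi$ |
|---|---|---|
| drop | $(0,\rho)$ | $0$ |
| tighten | $(x,\varepsilon)$ | $0$ |
| add $i$ | $(x+4c\,e_i/\beta_i,\ \rho)$ | $4c$ |

Write $z^\pi=z(\bar x,\bar\rho)$ and $s^\pi=Bz^\pi$. The cost of a move is the linearized change of $G$ minus $\mu$ times the reward:

$$f^\pi=s^T(\bar x-x)+x^T(s^\pi-s)+\Gamma(\bar\rho-\rho)-\mu r^\pi.$$

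A single target need not be admissible. We therefore seek weights with

$$\alpha_\pi\ge0,\qquad\sum_\pi\alpha_\pi=1,\qquad\sum_\pi\alpha_\pi s^\pi\ge0,\qquad\sum_\pi\alpha_\pi f^\pi\le-c\mu. \tag{3}$$

The search direction $(\Delta x,\Delta\rho)$ is the $\alpha$-average of the targets minus $(x,\rho)$.

**Algorithm 1**

1. Compute $z^0$ and the parameters. Set $x:=0$ and $\rho:=2^L$.
2. While $G>4\Gamma\varepsilon$:
   - (a) Find weights satisfying (3), as in Lemma 5.
   - (b) Set $(\tilde x,\tilde\rho):=(x,\rho)+\theta(\Delta x,\Delta\rho)$.
   - (c) Obtain the new $x$ by rounding each nonzero entry of $\tilde x$ up to a multiple of $\eta/|\operatorname{supp}\tilde x|$. Obtain the new $\rho$ by rounding $\tilde\rho+\Lambda\eta$ up to a multiple of $\eta$.
3. Determine $I$ as in Lemma 8, and return a point of $P_I$.

The initial pair is admissible because $p\ge e$.

## 3 Analysis of the Algorithm

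We first show that the search direction exists and can be computed. We then prove that the potential decreases and derive the complexity bound. In Lemmas 3–8 we assume that (P) is solvable.

### 3.1 Feasibility Analysis of the Algorithm

The support function of $Z(x)$ is

$$N(z)=\delta\|z\|_1+\sum_ix_i|b_i^Tz|.$$

**Lemma 3** Every admissible pair satisfies

$$\rho\,p^Tx\le k(x^Ts+\rho R)\le kG, \tag{4}$$

$$|b_i^Tz|\le\beta_iN(z)\ \text{ for all }z\in\mathbb R^m,\qquad p_i\le\beta_i(p^Tx+1), \tag{5}$$

$$\Phi\ge(C-m)\ln G-6m\ln\Gamma. \tag{6}$$

**Proof** Let $s^*=Mx^*+q$. Then $M(x-x^*)=s-s^*-\rho p$, and

$$(x-x^*)(s-s^*-\rho p)\le(xs+\rho\,x^*p)-\rho\,xp.$$

Lemma 1 and $p^Tx^*\le R\le\Gamma$ give (4).

The first part of (5) holds because $\pm b_i\in\beta_iZ(x)$. For the second, take $z=z^0$ and use $\delta\|z^0\|_1\le1$.

By (4), $\|x\|_1\le kG/\varepsilon$. Hence $Z(x)$ lies in a cube of side $2\delta+2^{L+1}kG/\varepsilon\le\Gamma^6G$, which gives (6). ∎

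The next lemma is the main step. It shows that any nonnegative combination of constraints can be answered by a move that uses only the columns of those constraints and of the current iterate. No search for other columns is needed.

**Lemma 4** Let $(x,\rho)$ be admissible with $G>4\Gamma\varepsilon$. Let $\lambda\in\mathbb R^n$, $\lambda\ge0$, and put $J=\operatorname{supp}x\cup\operatorname{supp}\lambda$. Then one of the moves drop, tighten, or add $i$ with $i\in J$, satisfies

$$f^\pi+c\mu<\lambda^Ts^\pi.$$

**Proof** Put $\sigma=s+M^T(x-\lambda)$ and $\gamma=\Gamma+p^T(x-\lambda)$. Since $s^\pi-s=M(\bar x-x)+(\bar\rho-\rho)p$, we have

$$f^\pi-\lambda^Ts^\pi=-\lambda^Ts+\sigma^T(\bar x-x)+\gamma(\bar\rho-\rho)-\mu r^\pi.$$

Suppose that this is at least $-c\mu$ for all the listed moves. As $\lambda^Ts\ge0$, the moves add, drop and tighten give, respectively,

$$\sigma_i\ge\tfrac12\mu\beta_i\quad(i\in J),\qquad\lambda^Ts+x^T\sigma\le c\mu,\qquad\gamma(\rho-\varepsilon)\le c\mu. \tag{7}$$

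Now $M^T(\lambda-x)=s-\sigma$, and

$$(\lambda-x)(s-\sigma)=(\lambda s+x\sigma)-(xs+\lambda\sigma).$$

The four products on the right vanish outside $J$ and are nonnegative on $J$. Lemma 1 for $M^T$ therefore yields

$$x^Ts+\lambda^T\sigma\le kc\mu. \tag{8}$$

In particular $x^Ts\le G/2$. Thus $\Gamma\rho\ge G/2>2\Gamma\varepsilon$, so $\rho-\varepsilon\ge\rho/2$. The last inequality of (7) then gives $\gamma\rho\le2c\mu$, and hence

$$\Gamma\rho\le2c\mu+\rho\,p^T\lambda. \tag{9}$$

By (7) and (8), $\beta^T\lambda\le2kc$. Using (5), (4) and (8), we obtain

$$\rho\,p^T\lambda\le2kc(\rho\,p^Tx+\rho)\le2kc(k^2c\mu+2kR\rho)=2k^3c^2\mu+\tfrac12\Gamma\rho.$$

Together with (9), this gives $\Gamma\rho\le(4c+4k^3c^2)\mu$. Since $c\ge8$,

$$G\le(kc+4c+4k^3c^2)\mu<5k^3c^2\mu=G,$$

a contradiction. ∎

**Lemma 5** At an admissible pair with $G>4\Gamma\varepsilon$, weights satisfying (3) can be found in oracle time polynomial in $d$, $\ln\Gamma$ and the encoding length of $(x,\rho)$. At most $m+1$ of them are nonzero.

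**Proof** Consider the polytope

$$Q=\{z\in\mathbb R^m:\ Bz\ge0,\ z_m\ge0,\ \|z\|_\infty\le1\}.$$

It has a separation oracle. Indeed, let $z$ be rational with common denominator $t$ and $z_m\ge0$. The point $z+z^0/(2tR)$ violates exactly the same rows of $B$ as $z$. Its last coordinate is positive, so after division by that coordinate it can be passed to the given oracle.

Next consider the following system in the unknown $h\in\mathbb R^m$:

$$h^Tz\ge0\ \text{ for every vertex }z\text{ of }Q,\qquad h^Tz^\pi\le f^\pi+c\mu\ \text{ for every move }\pi. \tag{10}$$

Each inequality has polynomial encoding length. We claim that for every rational $h$ a violated inequality can be found in polynomial time.

Minimize $h^Tz$ over $Q$ by Lemma 2(ii). If the minimum is negative, the optimal vertex gives a violated inequality.

Otherwise $z=0$ is optimal, so the dual multipliers of the constraints $\|z\|_\infty\le1$ vanish. We obtain $h=B^T\lambda+\lambda_0e_m$, where $\lambda_0\ge0$ and $\lambda\ge0$ is supported on returned rows. All moves listed in Lemma 4 can then be evaluated. Since $z^\pi_m>0$, one of them satisfies

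$$f^\pi+c\mu<\lambda^Ts^\pi\le h^Tz^\pi.$$

This proves the claim.

Thus (10) is infeasible,† and Lemma 2(i) produces an infeasible subsystem of polynomial size. By Farkas' lemma, an explicit linear program gives multipliers $\alpha_\pi\ge0$ such that $\sum\alpha_\pi z^\pi$ is a nonnegative combination of vertices of $Q$ and $\sum\alpha_\pi(f^\pi+c\mu)<0$. After normalization they satisfy (3).

Finally, minimize $\sum\alpha_\pi f^\pi$ over these moves while keeping $\sum\alpha_\pi z^\pi$ and $\sum\alpha_\pi$ fixed. A basic optimal solution has at most $m+1$ nonzero weights. ∎

† A feasible rational system would have a rational solution.

### 3.2 Convergence Analysis of the Algorithm

**Lemma 6** If $v\ge0$ and $x'\ge(1-\theta)x+\theta v$, then

$$\operatorname{vol}Z(x')\ge(1-\theta)^m(1+\theta\beta^Tv)\operatorname{vol}Z(x).$$

**Proof** Write $Z=Z(x)$. The set $Z(x')$ contains $(1-\theta)\big(Z+\sum t_i[-b_i,b_i]\big)$, where $t_i=\theta v_i$.

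The volume of a zonotope $\sum[-g_j,g_j]$ is $2^m$ times the sum of the absolute determinants of all $m$-subsets of its generators [20]. Hence the volume of $Z+\sum t_i[-b_i,b_i]$ is a polynomial in the $t_i\ge0$ with nonnegative coefficients.

Its constant term is $\operatorname{vol}Z$. The coefficient of $t_i$ is $2\|b_i\|W_i$, where $W_i$ is the $(m-1)$-volume of the projection of $Z$ onto $b_i^\perp$. Since $Z$ is convex and symmetric, its chords parallel to $b_i$ have length at most $2\|b_i\|/\beta_i$. So $\operatorname{vol}Z\le2\|b_i\|W_i/\beta_i$, and the coefficient of $t_i$ is at least $\beta_i\operatorname{vol}Z$. ∎

Put $\Phi_0=(2C+7m)\ln\Gamma$. The initial pair has $G\le\Gamma^2$ and $\operatorname{vol}Z(0)\ge\delta^m$, so its potential is at most $\Phi_0$. By (6) and (4), every admissible pair with $\Phi\le\Phi_0$ satisfies

$$G\le\Gamma^3,\qquad\rho\le\Gamma^2,\qquad\|x\|_1\le\Gamma^9. \tag{11}$$

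**Lemma 7** Starting from an admissible pair with $\Phi\le\Phi_0$, one iteration of Step 2 produces an admissible pair and decreases $\Phi$ by at least $m\theta/2$.

**Proof** Let $\Delta z=(U^T\Delta x,0)+\Delta\rho\,z^0$ and $\Delta s=B\Delta z$. By (3), the pair $(x+\Delta x,\rho+\Delta\rho)$ is admissible. By convexity, so is $(\tilde x,\tilde\rho)$.

We can write $\Delta x=-\alpha x+v$, where $\alpha$ is the weight of the move drop and $v\ge0$. Put $\nu=\beta^Tv$. Then $\nu=\sum\alpha_\pi r^\pi$ and $\alpha+\nu\le4c$. The last condition in (3) reads

$$s^T\Delta x+x^T\Delta s+\Gamma\Delta\rho\le(\nu-c)\mu. \tag{12}$$

*The second-order term.* The right side of (12) is at most $G$, and $s^T\Delta x+\Gamma\Delta\rho\ge-G$. So $x^T\Delta s\le2G$. Since $\Delta s\ge-s$,

$$x^T|\Delta s|\le x^T\Delta s+2x^Ts\le4G.$$

By (5) and (4),

$$\|\Delta x\|_1\le\alpha\,p^Tx+p^Tv\le4c(p^Tx+1)\le8ckG/\varepsilon.$$

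Therefore

$$\|\Delta z\|_1\le\Lambda\|\Delta x\|_1+\rho\|z^0\|_1\le2\Gamma^6G\le G/\delta.$$

It follows that $N(\Delta z)\le5G$. Using (5) again,

$$\Delta x^T\Delta s\le(\alpha+\nu)N(\Delta z)\le20cG. \tag{13}$$

*The potential before rounding.* Let $\tilde G$ be the penalized gap of $(\tilde x,\tilde\rho)$. By (12) and (13),

$$C\ln\frac{\tilde G}G\le\frac{\tilde G-G}\mu\le\theta(\nu-c)+20cC\theta^2.$$

Lemma 6 gives

$$\ln\frac{\operatorname{vol}Z(\tilde x)}{\operatorname{vol}Z(x)}\ge m\ln(1-\theta)+\ln(1+\theta\nu)\ge-2m\theta+\theta\nu-8c^2\theta^2.$$

Since $c=4m$ and $8c\le C$, we conclude that

$$\Phi(\tilde x,\tilde\rho)-\Phi(x,\rho)\le-2m\theta+84mC\theta^2=-m\theta.$$

*Rounding.* Step 2(c) changes $\tilde x$ by at most $\eta$ in the 1-norm, and thus each entry of $M\tilde x$ by at most $\Lambda\eta$. It increases $\tilde\rho$ by an amount in $[\Lambda\eta,2\Lambda\eta]$. As $p\ge e$, admissibility is preserved. The zonotope can only grow.

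The function $G$ is quadratic in $(x,\rho)$, and the entries of its matrix and of its linear part are at most $\Gamma$ in absolute value. The perturbation has 1-norm at most $\Gamma\eta$. By (11), $G$ increases by at most

$$6\Gamma^{11}\eta\le\Gamma^{-8}\le\tilde G\,\theta/C,$$

where we used $\tilde G\ge\Gamma^{-4}$ and $84C^2\le\Gamma^4$. Hence rounding increases $\Phi$ by at most $\theta\le m\theta/2$. ∎

### 3.3 Complexity Analysis of the Algorithm

**Lemma 8** From an admissible pair with $G\le4\Gamma\varepsilon$, one can compute in polynomial time a set $I\subseteq\operatorname{supp}x$ with $|I|\le d$ and $P_I\ne\emptyset$.

**Proof** Minimize $s^T\hat x$ over all $\hat x\ge0$ supported in $\operatorname{supp}x$ with $U^T\hat x=U^Tx$. A basic optimal solution has at most $d$ nonzero entries and satisfies $s^T\hat x\le4\Gamma^{-4}$. Put

$$I=\{i:\hat x_i>2\Gamma^{-2}\}.$$

Then $s_i<2\Gamma^{-2}$ for $i\in I$. Also $\rho\le4\varepsilon$.

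Consider the linear program

$$\min\{\omega:\ \omega\ge0,\ x'\ge0,\ \operatorname{supp}x'\subseteq I,\ Mx'+q\ge-\omega e,\ (Mx'+q)_I\le\omega e_I\}.$$

It has at most $m$ variables and integer coefficients bounded by $\Lambda$. Its minimum is attained at a vertex, so it is either zero or at least $1/\Theta$. The restriction of $\hat x$ to $I$ is feasible with

$$\omega=2(1+d\Lambda)\Gamma^{-2}+4\varepsilon R<1/\Theta,$$

because $1+d\Lambda\le\Theta\le R\le\Gamma/64$. Hence the minimum is zero. ∎

**Theorem 1** Let $M=AU^T$ be a $P_*(\kappa)$ matrix, with integer data and a separation oracle as in Section 1, and assume (S). There is a deterministic algorithm that returns an exact solution of (P) with at most $d$ nonzero entries in $x$, or correctly reports that (P) has no solution. Its numbers of oracle calls and bit operations are bounded by a polynomial in $d$, $L$ and $1+\kappa$.

**Proof** Suppose first that (P) is solvable. By (6) and $G\ge\Gamma^{-4}$, the potential is at least $-(4C+2m)\ln\Gamma$. It starts at most at $\Phi_0$. By Lemma 7, Step 2 ends after at most

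$$\frac{2(6C+9m)\ln\Gamma}{m\theta}=O(k^6d^3\ln\Gamma)$$

iterations.

Each iteration adds at most $m+1$ indices to the support. By (11) and Step 2(c), the iterates have polynomial encoding length. Hence each iteration takes polynomial time by Lemma 5. Finally, Lemma 8 gives $I$, and Lemma 2(i) finds a point of $P_I$, a polyhedron in at most $d$ variables.

For an arbitrary instance, run Algorithm 1 within this time bound. Anything it returns lies in some $P_I$ and thus solves (P). If a step fails or the time bound is exceeded, then (P) has no solution. ∎

For a solvable instance, $\kappa$ need not be known: it suffices to try $k=1,2,4,\dots$ in turn.

## 4 Oracle Complexity without the Handicap

In this section $M$ is a known real sufficient matrix of rank $d\ge1$, and $V$ is its range. The unknown vector $q$ lies in $\Sigma^n$ for a known finite set $\Sigma$. Given $w=Mx\in V$, the oracle either confirms $w+q\ge0$ or returns $i$ and $q_i$ with $w_i+q_i<0$. We count only oracle calls, and we do not assume (S).

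We first regularize the problem without changing its rank. For $\tau>0$, Lemma 1 shows that $x=-\tau Mx$ forces $x=0$. We may therefore define

$$M_\tau=(\mathrm{Id}+\tau M)^{-1}M.$$

The ranges of $M_\tau$ and $M_\tau^T$ are those of $M$ and $M^T$.

**Lemma 9** Let $q\in\mathbb R^n$ be arbitrary.

(i) If $x(M_\tau x)\le0$, then $M_\tau x=0$. The same holds for $M_\tau^T$.

(ii) If $w+q\ge0$ for some $w\in V$, then LCP$(M_\tau,q)$ has a solution $x$ whose support $I$ has at most $d$ elements. The vector $M_\tau x$ is the same for all solutions, and it is determined by $I$ and $q_I$.

(iii) If (P) is solvable and $\tau$ is small enough, then the support $I$ of every solution of LCP$(M_\tau,q)$ satisfies $P_I\ne\emptyset$.

**Proof** (i) The vector $w=M_\tau x$ satisfies $w=M(x-\tau w)$ and $(x-\tau w)w\le-\tau w^2$. Lemma 1 gives $w=0$. The transposed case is identical.

(ii) If $\lambda\ge0$ and $M_\tau^T\lambda\le0$, then $M_\tau^T\lambda=0$ by (i). So $\lambda^Tq=\lambda^T(w+q)\ge0$, and the LCP is feasible by Farkas' lemma. By (i), $M_\tau$ is row sufficient, and a feasible LCP with a row sufficient matrix is solvable [1]. Carathéodory's theorem reduces the support to size at most $d$.

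If $x,x'$ are two solutions, then $(x-x')(M_\tau(x-x'))\le0$. The same holds if both are supported in $I$ and $(M_\tau x)_I=(M_\tau x')_I=-q_I$. In either case (i) gives $M_\tau x=M_\tau x'$.

(iii) Let $x^*$ solve (P) and let $x_\tau$ solve LCP$(M_\tau,q)$. Put $w^*=Mx^*$, $w_\tau=M_\tau x_\tau$ and $g=w_\tau-w^*$. Then $g=M(x_\tau-\tau w_\tau-x^*)$, and $(x_\tau-x^*)g\le0$ by complementarity. Hence

$$(x_\tau-\tau w_\tau-x^*)g\le\tau|w^*g|-\tau g^2.$$

Lemma 1 gives $\|g\|\le k\|w^*\|$, so $w_\tau$ is bounded.

Suppose that a set $I$ is the support of $x_\tau$ along a sequence $\tau\to0$. On a subsequence $w_\tau\to w$, and then $Mx_\tau=w_\tau+\tau Mw_\tau\to w$. The cone generated by the columns of $M$ indexed by $I$ is closed, so it contains $w$. Moreover, $w+q\ge0$ and $(w+q)_I=0$. Thus $P_I\ne\emptyset$. As there are finitely many sets $I$, the claim follows. ∎

The next lemma provides a trial point at which either answer of the oracle removes many candidates.

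**Lemma 10** For every finite nonempty $S\subset V$ there is $x'\ge0$ such that $w'=M_\tau x'$ has the following properties.

(i) For each $i$, at least $|S|/(d+1)$ points $w\in S$ satisfy $w_i\le w'_i$.

(ii) At least $|S|/(d+1)$ points $w\in S$ satisfy $w_i\ge w'_i$ for all $i\in\operatorname{supp}x'$ simultaneously.

**Proof** Let $-q'_i$ be the $\lceil|S|/(d+1)\rceil$-th smallest value of $w_i$ on $S$, counted with multiplicity. Fewer than $|S|/(d+1)$ points violate $w_i+q'_i\ge0$. Thus any $d+1$ of these inequalities have a common solution in $V$. By Helly's theorem, all of them do.

By Lemma 9(ii), LCP$(M_\tau,q')$ has a solution $x'$ with at most $d$ nonzero entries. Property (i) follows from $w'\ge-q'$. On $\operatorname{supp}x'$ we have $w'_i=-q'_i$, so at most $d|S|/(d+1)$ points fail the condition in (ii). ∎

**Lemma 11** For every $u$ in the range of $M^T$ there is $v\in V$ with $\operatorname{sign}v_i=\operatorname{sign}u_i$ for all $i$.

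**Proof** Otherwise, Motzkin's transposition theorem gives $\xi$ with $M^T\xi=0$, $\xi u\ge0$ and $\xi^Tu>0$. Write $u=M^T\lambda$. For $t>0$ we have $M^T(\lambda-t\xi)=u$ and $(\lambda-t\xi)u\le|\lambda u|-t\,\xi u$. This contradicts Lemma 1 for large $t$. ∎

We also use the ordinary centerpoint theorem [21]. A finite set in dimension at most $d$ has a point in its convex hull such that every affine inequality violated at this point is violated by at least a fraction $1/(d+1)$ of the set.

**Theorem 2** Let $M$ be a known sufficient $n\times n$ matrix of rank $d\ge1$, and let $q\in\Sigma^n$ for a known finite set $\Sigma$. A deterministic procedure, with unrestricted computation between oracle calls, finds a solution of (P) or correctly reports that none exists, using

$$O\big(d^3\log(2n|\Sigma|)\big)$$

calls. The implied constant is absolute.

**Proof** Put $\ell=\log(2n|\Sigma|)$. Since $\Sigma^n$ is finite, we can fix $\tau$ such that Lemma 9(iii) applies to every solvable instance in $\Sigma^n$. Suppose that (P) is solvable. Let $x^\circ$ solve LCP$(M_\tau,q)$, and put $w^\circ=M_\tau x^\circ$.

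*Stage 1: a short list containing $w^\circ$.* By Lemma 9(ii), $w^\circ$ lies in a known set $S\subset V$ of at most $(n|\Sigma|+1)^d$ points. While $|S|\ge2d+2$, query the point $w'$ of Lemma 10.

- If the oracle returns $i$, delete all $w\in S$ with $w_i\le w'_i$. These points are infeasible.
- If $w'+q\ge0$, delete all points in Lemma 10(ii) other than $w'$.

The second rule never deletes $w^\circ$. Indeed, on $\operatorname{supp}x^\circ$ we have $w^\circ_i=-q_i\le w'_i$. If also $w^\circ_i\ge w'_i$ on $\operatorname{supp}x'$, then $(x^\circ-x')(w^\circ-w')\le0$, and Lemma 9(i) gives $w^\circ=w'$.

Each call deletes at least $|S|/(2d+2)$ points. After $O(d^2\ell)$ calls, fewer than $2d+2$ remain.

*Stage 2: finding a support.* Query each remaining $w$, and discard it if it is infeasible. Otherwise let $T=\{i:w_i+q_i=0\}$, a set we do not know, and write $w=M_\tau\hat x$ with $\hat x\in\mathbb R^n$. By Farkas' lemma, $w$ lies outside the cone of the columns of $M_\tau$ indexed by a set $J$ exactly when some $u$ in the range of $M^T$ has $u_J\ge0$ and $u^T\hat x<0$.

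Among the vectors $u$ in this range with $u^T\hat x<0$, choose one for each sign pattern that occurs. They form a set $S'$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $(2n+1)^d$ faces, so $|S'|\le(2n+1)^d$.

Start with $J=\emptyset$. While $S'\ne\emptyset$, take a centerpoint $u$ of $S'$ and the vector $v$ of Lemma 11. Query $w+tv$, where $t>0$ is so small that $w_i+\sigma>0$ implies $w_i+\sigma+tv_i>0$ for all $i$ and all $\sigma\in\Sigma$.

- If the point is feasible, then $u_T\ge0$. So $w$ is outside the cone of the columns in $T$, and $w\ne w^\circ$. Discard $w$.
- Otherwise the oracle returns some $i\in T$ with $u_i<0$. Add $i$ to $J$, and delete from $S'$ all vectors with negative $i$-th entry.

This takes $O(d^2\ell)$ calls for each $w$. If $S'$ becomes empty, then $w$ lies in the cone of the columns in $J\subseteq T$. This happens at least for $w=w^\circ$. By Carathéodory's theorem we obtain a solution of LCP$(M_\tau,q)$ with support $I$, where $|I|\le d$ and $q_I$ is known.

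*Stage 3: removing the regularization.* By Lemma 9(iii), $P_I$ is nonempty, so it has a vertex. The vertex is determined by $|I|$ equations of the form $x_i=0$ or $(Mx)_i+\sigma=0$ with $\sigma\in\Sigma$. It therefore lies in a known set $S''$ of at most $(2n|\Sigma|)^d$ vectors supported in $I$. Keep only those with $x\ge0$ and $(Mx+q)_I=0$.

Query $Mx$ for a centerpoint $x$ of $S''$. If it is feasible, then $x\in P_I$. Otherwise delete the points that violate the returned inequality, and repeat. The vertex is never deleted, so $O(d^2\ell)$ calls produce a solution.

The three stages use $O(d^3\ell)$ calls on every instance, solvable or not. Every returned vector solves (P), and a solvable instance always yields one. ∎

## 5 Application and Examples

Let $\mathbb R^r$ be split into blocks, and write $z_j$ for the $j$-th block of $z$. A matrix $H$ has the Cartesian $P_*(\kappa)$ property if $\sum_j\chi(z_j^T(Hz)_j)\ge0$ for all $z$.

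**Corollary 1** Let $X=\prod_jX_j\subset\mathbb R^r$, where each $X_j$ is a nonempty polytope with a separation oracle as in Lemma 2. Let $H$ and $g$ be rational, and let $H$ have the Cartesian $P_*(\kappa)$ property. Then a point $z\in X$ with

$$(Hz+g)^T(z'-z)\ge0\quad\text{for all }z'\in X \tag{14}$$

can be found exactly in deterministic oracle time polynomial in $r$, $\varphi$, the encoding length of $(H,g)$, and $1+\kappa$. If only oracle calls are counted, a polynomial bound independent of $\kappa$ holds.

**Proof** Compute the affine hulls of the $X_j$ [11, Section 6.5]. A blockwise affine substitution preserves the Cartesian property. We may thus assume that $X=\{z:Dz\ge f\}$ is full-dimensional and lies in the positive orthant, that the data are integers, and that each row of $D$ is nonzero and supported in one block.

The optimality conditions of (14) form the LCP with $x=(z,\lambda)$ and

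$$M=\begin{pmatrix}H&-D^T\\D&0\end{pmatrix},\qquad q=\begin{pmatrix}g\\-f\end{pmatrix}.$$

It is solvable because $X$ is compact and convex. The slack depends only on $y=(z,D^T\lambda)$, so we may take $d=2r$, and the oracles for the $X_j$ supply the required oracle. Condition (S) holds: take $z$ in the interior of $X$ and the second part of $y$ sufficiently negative.

The products $x_i(Mx)_i$ belonging to the variables and constraints of block $j$ sum to $z_j^T(Hz)_j$. Since $\chi$ is subadditive, $M$ is a $P_*(\kappa)$ matrix. Theorem 1 applies.

For the last assertion, give $D$ one row for every possible blockwise inequality of the permitted encoding length. If that inequality does not belong to the description of $X$, give it a fixed right-hand side, of polynomial length, that makes it redundant. Now $M$ is known, $\log(n|\Sigma|)$ is polynomial, and Theorem 2 applies. For rational data all its queries can be chosen rational. ∎

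The case $H=0$ is linear optimization from separation. The next example shows that the corollary goes beyond monotone problems even when $\kappa$ is bounded and diagonal scaling is allowed.

**Example 1** Let

$$H_0=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.$$

All principal minors of $H_0$ are positive. By compactness, there is $\kappa_0$ for which $\sum_i\chi(z_i(H_0z)_i)\ge\|z\|^2$. Two eigenvalues of $H_0$ have real part $-1/2$, so no positive diagonal scaling makes it monotone.

Take the direct sum of one or more copies of $H_0$, on scalar blocks, and identity matrices on arbitrary blocks. Add any coupling matrix $E$ of spectral norm at most $1/(1+4\kappa_0)$ that vanishes on the copies of $H_0$. This changes $\sum_j\chi(z_j^T(Hz)_j)$ by at most $\|z\|^2$.

The resulting matrix has the Cartesian $P_*(\kappa_0)$ property and cannot be diagonally scaled to a monotone one. Its large blocks may carry, for instance, matching polytopes, which can have exponentially many facets but admit polynomial-time separation [11].

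**Example 2** Theorem 2 fails for $P_0$ matrices, even in rank one. Let $M_{1j}=1$ for $j\ge2$, and let all other entries vanish. Take $q_1=-1$ and $q_j\in\{0,1\}$ for $j\ge2$. Then (P) is solvable exactly when some $q_j$ is zero. Rows $2,\dots,n$ are never violated, so no number of oracle calls decides solvability.

## 6 Conclusion

We have shown that, under condition (S), a $P_*(\kappa)$-LCP given in factored form can be solved exactly from a separation oracle in time polynomial in $d$, $L$ and $\kappa$, regardless of the number of complementary pairs. When the matrix is known and $q$ ranges over a known finite alphabet, the number of oracle calls does not depend on the handicap at all.

The polynomial in Theorem 1 has high degree. We have not implemented Algorithm 1, and IPMs have much better bounds on explicit problems of full rank. Theorem 2 gives no running-time bound, so the polynomial solvability of sufficient LCPs remains open.

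Three questions remain: whether (S) can be removed from Theorem 1, whether its dependence on the handicap can be lowered to the square root obtained in [7], and whether Theorem 2 holds when the matrix is also hidden.
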